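\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The least number of eigenvalue collisions]{The least number of eigenvalue
collisions for generic semidefinite perturbations of $H$-selfadjoint matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of $A+\tau UU^*H$ are studied as $\tau$ runs through the whole real
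line. Here $A$ is a complex $H$-selfadjoint matrix, $U$ has $k$ columns, and every
eigenvalue of $A$ has geometric multiplicity at most $k$. The least number, over
generic $U$, of nonzero $\tau$ at which eigenvalues collide is determined. It is given
by a formula in the ordered sign characteristic and does not otherwise depend on the
location of the eigenvalues. If $A$ has simple eigenvalues, the formula amounts to
matching brackets, and globally analytic eigenvalues exist for a nonempty open set of
$U$ precisely when the real eigenvalues of $A$ have a common sign and are at least $k$
in number. Rank one perturbations of real Hamiltonian matrices with simple eigenvalues
are treated as well.
\end{abstract}

\maketitle

\section{Introduction}

Structure preserving perturbations $A+\tau UU^*H$ of an $H$-selfadjoint matrix $A$ are
well understood from the local point of view. We refer to Kato \cite{Kato} for analytic
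perturbation theory and to Gohberg, Lancaster and Rodman \cite{GLR} for the sign
characteristic. The effect of a generic low rank perturbation on the canonical form was
found by Mehl, Mehrmann, Ran and Rodman \cite{MMRR} and by Batzke, Mehl, Ran and Rodman
\cite{BMRR}.

Less is known when $\tau$ runs through the whole real line. For rank one this problem
was taken up by Ran and Wojtylak \cite{RW12,RW21,RW22}. They showed that the eigenvalues
of a typical unstructured complex perturbation do not collide
\cite[Theorem~11]{RW21}. In the $H$-selfadjoint class, on the other hand, a
nondegenerate collision survives small changes of the data, and at least one collision
is forced if $A$ has no real eigenvalue
\cite[Theorem~24 and the remark after it]{RW21}. Janse van Rensburg, Ran and van
Straaten \cite{JRS} described the collisions for a bordered matrix in a space with one
negative square. For invertible $U$, real collisions are closely related to the
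2D-eigenvalues of Su, Lu and Bai, who proved that there is at least one if $H$ is
indefinite \cite[Theorem~6.1]{SLB}; see also Plestenjak \cite{Ple}.

These results lead to a question which we have not found in the literature:
\emph{given $A$, $H$ and the rank $k$, how many collisions are unavoidable?} We answer it
for generic $U$ and arbitrary sizes of the Jordan blocks, assuming that no eigenvalue of
$A$ has more than $k$ blocks. An eigenvalue with more blocks would belong to the spectrum
for all $U$ and $\tau$; in the language of \cite{RW21} it would be structurally frozen.

The answer is Theorem~\ref{main}, stated in Section~\ref{s:main} after the preparations
of Section~\ref{s:prel}. If the eigenvalues of $A$ are simple, one writes down the signs
of the real ones in their natural order, reads them as brackets, and counts the matched
pairs of depth at most $k$. For $k=1$, provided there is a real eigenvalue, this gives
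the number of cyclic sign changes. The lower bound is topological. Its proof uses
eigenvalue curves and inertia, as in Binding and Volkmer \cite{BV} and Koll\'ar and
Miller \cite{KM}.

The main point is that the bound is attained \emph{wherever the eigenvalues lie}. In
Section~\ref{s:one} we construct a rational function with prescribed real poles and signs
whose modulus is convex between the poles. Its zeros solve an equilibrium problem of
Stieltjes type. The link between such problems and rational functions with prescribed
critical points is taken from Scherbak \cite{Sch} and Eremenko and Gabrielov
\cite[Section~2.2]{EG}. In Section~\ref{s:higher} we assemble $U$ from such rank one
solutions on widely separated scales, and then cancel in pairs the collisions waiting at
infinity. Section~\ref{s:ham} contains the application to Hamiltonian matrices.

\section{Preliminaries}\label{s:prel}

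Throughout, $H\in\Comp^{n\times n}$ is Hermitian and nonsingular, $[f,g]=g^*Hf$, and
$HA=A^*H$. For $U\in\Comp^{n\times k}$, $1\le k\le n$, we put
\begin{gather*}
B(\tau)=A+\tau UU^*H,\qquad \chi(x,\tau)=\det(xI-B(\tau)),\\
Q(x)=U^*H(xI-A)^{-1}U,\qquad L(x)=H(xI-A),\qquad P=HUU^*H.
\end{gather*}
The variable $x$ is real, so $Q(x)$ and $H(xI-B(\tau))=L(x)-\tau P$ are Hermitian. By
$c(U)$ we denote the number of \emph{collisions}, i.e., of those
$\tau\in\Real\setminus\{0\}$ for which $B(\tau)$ has a multiple eigenvalue. A property
holds for \emph{generic} $U$ if it holds outside a proper real algebraic subset of
$\Comp^{n\times k}$.

We recall the following from \cite[Chapter~5]{GLR}. In a suitable basis $(A,H)$ is the
direct sum of a pair without real eigenvalues and of pairs $(J_m(\lambda),\eps F_m)$.
Here $J_m(\lambda)$ is a Jordan block with $\lambda\in\Real$, the matrix $F_m$ has ones
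on the antidiagonal and zeros elsewhere, and $\eps=\pm1$ is the \emph{sign} of the block.
Near any $\lambda\in\Real$,
\begin{equation}\label{local}
L(\lambda+y)=S(y)^*\diag(\eps_1y^{m_1},\dots,\eps_ny^{m_n})S(y),
\end{equation}
where $S$ is analytic and invertible, $\eps_j=\pm1$, and the nonzero $m_j$ with their
$\eps_j$ are the sizes and signs of the blocks at $\lambda$.

We regard $\tau$ as a point of the circle $\Real\cup\{\infty\}$ and set
$$
E(x,\tau)=\ker(xI-B(\tau)),\qquad
E(x,\infty)=\{z:\ U^*Hz=0,\ (xI-A)z\in\ran U\}.
$$
A point $(x,\tau)$ with $\tau\ne0$ is \emph{neutral} if $E(x,\tau)$ contains a vector
$z\neq0$ with $[z,z]=0$. For finite $\tau$ this implies $\chi=\chi_x=0$. A \emph{fold} is
a real point with $\tau\neq0,\infty$ at which
$$
\chi=\chi_x=0,\qquad \chi_{xx}\chi_\tau\ne0 .
$$
At a fold $B(\tau)$ has a single Jordan block at $x$, of size two, so a fold is neutral.
The curve $\chi=0$ is there the graph of a function $\tau(x)$ with a nondegenerate
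extremum, and two eigenvalues branch like a square root. We call the fold a
\emph{maximum} or a \emph{minimum} accordingly, and \emph{outward} if $\tau\tau''<0$.
Folds are nondegenerate zeros of the polynomial map $(\chi,\chi_x)$. Hence they are
finite in number, and they persist, locally uniquely and with their type, under small
changes of $\chi$.

We say that a matrix $U$ of rank $k$ is \emph{tame} (for $A$) if
\begin{itemize}
\item[(T1)] $U^*Hz\neq0$ for each eigenvector $z$ of $A$ with real eigenvalue;
\item[(T2)] the form $U^*HAU$ is nondegenerate on $K:=\ker U^*HU$;
\item[(T3)] every neutral point is a fold.
\end{itemize}
If moreover $K=\{0\}$, then $U$ is \emph{regular}.

Assume (T2) and let $\cS=\ker U^*H$. The isotropic part of $\cS$ is $UK$, and
$$
\cS=UK\oplus\cM,\qquad \cM:=\{f\in\cS:\ [Af,Ue]=0\text{ for all }e\in K\}.
$$
Hence $[\cdot,\cdot]$ is nondegenerate on $\cM$. The \emph{limit} of $(A,U)$ is the
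operator $A'$ on $\cM$ defined by $[A'f,g]=[Af,g]$ for $f,g\in\cM$. On $\cS$ the form
$[(xI-A)f,g]$ is the direct sum of a constant nondegenerate form on $UK$ and the form
$[(xI-A')f,g]$ on $\cM$. Consequently
\begin{equation}\label{limit}
E(x,\infty)=\ker(xI-A'),\qquad (A-A')\cM\subseteq\ran U.
\end{equation}

Let $\theta_1(x)\ge\dots\ge\theta_n(x)$ be the eigenvalues of $L(x)$. We put
$\theta_\ell=1$ for $\ell\le0$ and $\theta_\ell=-1$ for $\ell>n$.

\begin{lemma}\label{branches}
Let $U$ have rank $k$ and satisfy {\rm(T1)}. There are continuous functions
$\phi_\ell:\Real\to\Real$, $\ell\in\mathbb Z$, with $\phi_\ell\ge\phi_{\ell+1}$ and
$\phi_{\ell+k}=\phi_\ell-\pi$, such that the following holds.
\begin{itemize}
\item[(i)] $\dim E(x,\tau)$ is the number of $\ell\in\{1,\dots,k\}$ with
$\tan\phi_\ell(x)=\tau$. For $x\notin\sigma(A)$ the numbers $\cot\phi_\ell(x)$,
$1\le\ell\le k$, are the eigenvalues of $Q(x)$.
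\item[(ii)] If $[\cdot,\cdot]$ is positive (negative) definite on
$E(x,\tan\phi_\ell(x))$, then $\phi_\ell$ is strictly increasing (decreasing) near $x$.
\item[(iii)] $\sgn\phi_\ell(x)=\sgn\theta_\ell(x)$ for all $\ell$ and $x$.
\end{itemize}
\end{lemma}

\begin{proof}
By (T1), $P$ is positive definite on $\ker(L(x)-\tau P)$. So for each $x$ there is a real
$s$ with $x\notin\sigma(B(s))$. Put $Q_s(x)=U^*H(xI-B(s))^{-1}U$. The map
$e\mapsto z=(xI-B(s))^{-1}Ue$ is a bijection of $\ker(Q_s(x)-\mu I)$ onto
$E(x,s+1/\mu)$, also for $\mu=0$, and
\begin{equation}\label{slope}
e^*Q_s'(x)e=-[z,z].
\end{equation}
Thus over each $x$ there are $k$ values of $\tau$, counted with $\dim E(x,\tau)$, and
they depend continuously on $x$. Listing all their arctangents in decreasing order gives
functions $\phi_\ell$ with property (i), unique up to a shift of the index. Statement
(ii) follows from \eqref{slope} and Rellich's theorem.

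The number of positive eigenvalues of $L(x)-\tau P$ is right continuous in $\tau$ and
drops by $\dim E(x,\tau)$ at $\tau$. The same is true of
$\max\{\ell:\phi_\ell(x)>\arctan\tau\}$. Their difference is therefore independent of
$\tau$. Taking $\tau$ with $E(x,\tau)=\{0\}$, we see that it is locally constant in $x$.
Shift the index to make it zero. Then $\tau=0$, together with (i), gives (iii).
\end{proof}

Next we show that no neutral points emerge from the Jordan blocks of $A$.

\begin{lemma}\label{nearzero}
Let $\lambda\in\Real$ and $U_i\to U$, where $U^*H$ is injective on $\ker(\lambda I-A)$.
Then neutral points of $U_i$ cannot converge to $(\lambda,0)$.
\end{lemma}

\begin{proof}
Suppose that neutral points $(\lambda+y,\tau)$ do converge to $(\lambda,0)$, with unit
neutral eigenvectors $z\to z_0$. We suppress the index $i$. Write \eqref{local} as
$L=S^*\Delta S$ and put $\zeta=Sz$, $W=(S^*)^{-1}PS^{-1}$, so that
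$\Delta\zeta=\tau W\zeta$. The numbers
$$
a_j=\bar\zeta_j(W\zeta)_j=\eps_jy^{m_j}|\zeta_j|^2/\tau
$$
satisfy $\sum_ja_j=z^*Pz\to\|U^*Hz_0\|^2=:a>0$. Pass to a subsequence on which each
$|y^{m_j}/\tau|$ has a limit in $[0,\infty]$. If this limit is $0$, then $a_j\to0$. If it
is $\infty$, then $\zeta_j\to0$ and again $a_j\to0$. So some limits are finite and
positive, and the corresponding exponents have a common value $m\ge1$. Since $L'=H$,
$$
y[z,z]=\zeta^*y\Delta'\zeta+2y\operatorname{Re}\big((S'z)^*\Delta\zeta\big)
=\tau\Big(\sum_jm_ja_j+O(y)\Big)=\tau(ma+o(1))\neq0,
$$
a contradiction.
\end{proof}

\begin{lemma}\label{stable}
Let $U$ be tame, with all folds in $|x|<X$, and let $\tilde U$ be sufficiently close to
$U$. Then the neutral points of $\tilde U$ in $|x|\le X$ are folds, one near each fold of
$U$ and of the same type. If $U$ is regular, then so is $\tilde U$, and it has no other
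folds.
\end{lemma}

\begin{proof}
As $\tilde U\to U$, a limit of unit neutral vectors in the spaces $E(x,\tau)$ of
$\tilde U$ is such a vector for $U$. By Lemma~\ref{nearzero}, neutral points in
$|x|\le X$ can therefore accumulate only at folds of $U$. This gives the first claim.
Further, if $e$ is a unit eigenvector of $Q(x)$ with eigenvalue $\mu$, then
\begin{equation}\label{tail}
xQ(x)=U^*HU+O(1/x),\qquad x^2e^*Q'(x)e=-x\mu+O(1/x),
\end{equation}
locally uniformly in $U$. If $U^*HU$ is invertible, \eqref{slope} and \eqref{tail}
exclude neutral points with large $|x|$.
\end{proof}

We now check that generically collisions and folds are the same thing. The transversality
argument follows the pattern of Arnold \cite{Arn}.

\begin{proposition}\label{generic}
Let every eigenvalue of $A$ have geometric multiplicity at most $k$. Then a generic $U$
is regular, and $c(U)$ is the number of its folds.
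\end{proposition}

\begin{proof}
By the assumption, generically the pair $(A,U)$ is controllable, which implies (T1), and
$U^*HU$ is invertible. We consider only such $U$.

We use the following fact. If $B$ is $H$-selfadjoint and $(B,W)$ is controllable, then
every $H$-selfadjoint matrix has the form
\begin{equation}\label{versal}
XB-BX+(YW^*+WY^*)H\qquad\text{with } HX=-X^*H.
\end{equation}
Indeed, $\tr(NM)$ is a real nondegenerate form on the $H$-selfadjoint matrices. If $N$
annihilates all matrices \eqref{versal}, then $NB=BN$ and $NW=0$, whence $N=0$.

So $(\tau,U,S)\mapsto SB(\tau)S^{-1}$, with $\tau\ne0$ and $S^*HS=H$, is a submersion
into the $H$-selfadjoint matrices. Let $\Sigma$ be the set of matrices which are
derogatory or have at most $n-2$ distinct eigenvalues. It is algebraic of codimension at
least two in $\Comp^{n\times n}$. The $H$-selfadjoint matrices are a real form of that
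space, so $\Sigma$ meets them in real codimension at least two. Therefore the
semialgebraic set $\{(\tau,U):\tau\neq0,\ B(\tau)\in\Sigma\}$ has codimension at least
two, and a generic $U$ lies outside its projection. For such $U$, at each collision there
is exactly one multiple eigenvalue. It is thus real, and it has one block of size two.
If $z$ is its eigenvector, $\chi_\tau$ is a nonzero multiple of $z^*Pz\ne0$. So we have a
fold.

It remains to exclude neutral points with $\tau=\infty$. For this we show that
generically $A'$ has simple eigenvalues. This is the nonvanishing of a discriminant, so
one example suffices. Let $W$ be the $H$-orthogonal projection of $AU$ to $\cM$. The pair
$(A',W)$ is controllable, because $\ran U+\sum_j\ran A'^jW$ is $A$-invariant. Replace
$\cM$ by $\{f+UY^*Hf:f\in\cM\}$, where the columns of $Y$ lie in $\cM$. To first order in
$Y$ this keeps the inner product and adds $(YW^*+WY^*)H$ to $A'$. By \eqref{versal},
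these changes and the congruences yield all pairs of Hermitian forms on $\cM$ close to
$([\cdot,\cdot],[A'\cdot,\cdot])$. Some of these pairs have simple eigenvalues, and the
corresponding subspace equals $\ker\tilde U^*H$ for some $\tilde U$ near $U$.
\end{proof}

\section{The least number of collisions}\label{s:main}

We attach four integers to $A$, $H$ and $k$.
\begin{itemize}
\item $N_k^+$ is the number of pairs $(\ell,\mathcal I)$, where $\mathcal I$ is a bounded
component of $\{x:\theta_\ell(x)>0\}$ on which $\theta_{\ell+k}<0$.
\item $N_k^-$ is the number of pairs $(\ell,\mathcal I)$, where $\mathcal I$ is a bounded
component of $\{x:\theta_\ell(x)<0\}$ on which $\theta_{\ell-k}>0$.
\item $R$ is the number of indices $\ell$ for which $\theta_\ell$ has a zero. Since the
$\theta_\ell$ are ordered and continuous, these indices are consecutive.
\item $\omega$ is the sum of the signs of all blocks of even size at real eigenvalues.
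\end{itemize}
These numbers only record how the inertia of $L(x)$ changes. By \eqref{local} they are
determined by the signs and the parities of the sizes of the blocks at the successive
real eigenvalues. Put $t_+=\max\{t,0\}$ and
\begin{equation}\label{ck}
d_k=|N_k^+-N_k^--\omega|,\qquad
c_k=N_k^++N_k^-+d_k+2\Big\lceil\frac{(k-R-d_k)_+}{2}\Big\rceil .
\end{equation}

\begin{theorem}\label{main}
Let $A\in\Comp^{n\times n}$ be $H$-selfadjoint, let $1\le k\le n$, and assume that every
eigenvalue of $A$ has geometric multiplicity at most $k$. Then
\begin{itemize}
\item[(i)] for generic $U\in\Comp^{n\times k}$ one has $c(U)\in\{c_k,c_k+2,c_k+4,\dots\}$;
\item[(ii)] $c(U)=c_k$ for all $U$ in some nonempty open subset of $\Comp^{n\times k}$.
\end{itemize}
\end{theorem}

Before the proof we spell out the case of simple eigenvalues. Let $\eps_1,\dots,\eps_r$
be the signs of the real eigenvalues $\lambda_1<\dots<\lambda_r$. The number $\nu(x)$ of
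positive eigenvalues of $L(x)$ changes by $\eps_j$ across $\lambda_j$. Hence $R$ is the
difference between the largest and the smallest of the sums $\eps_1+\dots+\eps_j$,
$0\le j\le r$. Read $+$ as an opening and $-$ as a closing bracket. Give a matched pair
depth one if it is empty, and otherwise one more than the largest depth inside it. Then
$N_k^+$ is the number of matched pairs of depth at most $k$. The number $N_k^-$ is
obtained in the same way with $-$ as the opening bracket.

\begin{corollary}\label{simple}
Let the $H$-selfadjoint matrix $A$ have simple eigenvalues. Then
$$
c_k=2\max\Big\{N_k^+,\ N_k^-,\ \Big\lceil\frac{N_k^++N_k^-+k-R}{2}\Big\rceil\Big\},
$$
and the following holds.
\begin{itemize}
\item[(i)] If $r\ge1$, then $c_1$ is the number of sign changes in
$\eps_1,\dots,\eps_r,\eps_1$. If $r=0$, then $c_1=2$.
\item[(ii)] $c_n=n+r-2R$.
\item[(iii)] The eigenvalues of $B(\tau)$ can be defined as analytic functions of
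$\tau\in\Real$ for all $U$ in some nonempty open subset of $\Comp^{n\times k}$ if and
only if $r\ge k$ and $\eps_1=\dots=\eps_r$.
\end{itemize}
\end{corollary}

\begin{proof}
The formula is \eqref{ck} with $\omega=0$, and (i) follows at once. For (ii), let
$\nu_0\ge0$ and $\nu_1\le n$ be the least and the greatest value of $\nu$. Then $N_n^+$
counts the downward steps of $\nu$ which do not reach a new minimum, and $N_n^-$ the
upward steps which do not reach a new maximum. Since $\nu(-\infty)+\nu(+\infty)=n$, we
get $2N_n^+=r-n+2\nu_0$ and $2N_n^-=r+n-2\nu_1$. So the third entry of the maximum is the
largest, and it equals $(n+r)/2-R$. Finally, the condition in (iii) is equivalent to
$c_k=0$. Simple eigenvalues are analytic, while those at a fold are not.
\end{proof}

\begin{example}\label{table}
For $n=r=6$ and three sign sequences, all with the same inertia of $H$, we obtain
$$
\begin{array}{c|cccccc}
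 & c_1&c_2&c_3&c_4&c_5&c_6\\ \hline
{+}{+}{+}{-}{-}{-} &2&4&6&6&6&6\\
{+}{-}{-}{+}{+}{-} &4&4&6&6&8&8\\
{+}{-}{+}{-}{+}{-} &6&6&8&8&10&10
\end{array}
$$
\end{example}

\begin{remark}
Let $H$ be indefinite, let $A$ have simple eigenvalues, and let $k=n$. With
$S=(U^*H)^{-1}$, the neutral points are, up to the sign of $\tau$, the 2D-eigenvalues of
the Hermitian pair $(S^*HAS,S^*HS)$ in the sense of \cite{SLB}. So $n+r-2R$ is the least
number of 2D-eigenvalues of a generic pair in the congruence class of $(HA,H)$.
\end{remark}

\begin{proposition}\label{lower}
Let $U$ be tame, with $\alpha$ maxima and $\beta$ minima among its folds. Then
$$
\alpha\ge N_k^+,\qquad\beta\ge N_k^-,\qquad \alpha+\beta\ge N_k^++N_k^-+k-R.
$$
If $U$ is regular, then also $\alpha-\beta=\omega$, and
$\alpha+\beta\in\{c_k,c_k+2,\dots\}$.
\end{proposition}

Together with Proposition~\ref{generic} this proves Theorem~\ref{main}(i).

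\begin{proof}
By Lemma~\ref{branches}(ii), a local extremum of $\phi_\ell$ with value outside
$\pi\mathbb Z$ is a fold. Each fold belongs to exactly one class of $\ell$ modulo $k$. By
Lemma~\ref{branches}(iii), $N_k^+$ counts the pairs $(\ell,\mathcal I)$ such that
$0<\phi_\ell<\pi$ on the bounded interval $\mathcal I$ and $\phi_\ell=0$ at its ends.
Each such pair gives a maximum, and different pairs give different folds. In the same way
we find $N_k^-$ minima. For at least $k-R$ classes the function $\phi_\ell$ omits
$\pi\mathbb Z$. As $\cot\phi_\ell(x)\to0$ for $x\to\pm\infty$, it then has equal limits at
both ends, and so has an extremum. These folds have not been counted before.

Now let $U$ be regular. Let $D(x)$ be the number of increasing minus the number of
decreasing functions among $\phi_1,\dots,\phi_k$ near $x$. It is defined and locally
constant outside a finite set. By \eqref{tail} it equals the signature of $U^*HU$ near
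both $-\infty$ and $+\infty$. Each maximum lowers $D$ by two and each minimum raises it
by two. The functions $\phi_\ell$ vanishing at a real eigenvalue $\lambda$ lie in
distinct classes, and by \eqref{local} they contribute the jump
$$
\sum_{\ell:\ \theta_\ell(\lambda)=0}\big(\sgn\theta_\ell(\lambda+y)
+\sgn\theta_\ell(\lambda-y)\big)
=\sum_{j:\ m_j>0}\eps_j\big(1+(-1)^{m_j}\big),
$$
where $y>0$ is small. Adding all jumps gives $-2\alpha+2\beta+2\omega=0$. Hence
$\alpha+\beta=2\alpha-\omega=2\beta+\omega$ has the parity of $\omega$ and is at least
\begin{equation}\label{max}
\max\{2N_k^+-\omega,\ 2N_k^-+\omega\}=N_k^++N_k^-+d_k .
\end{equation}
The least integer with these two properties which is also at least $N_k^++N_k^-+k-R$ is
$c_k$.
\end{proof}

The following local criterion for equality will guide the construction.

\begin{lemma}\label{outward}
Let $U$ be tame with only outward folds. Then $\alpha=N_k^+$ and $\beta=N_k^-$. If
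moreover $k=R$, then the limit $A'$ has no real eigenvalue.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be a component of $\{x:\phi_\ell(x)\notin\pi\mathbb Z\}$ and let
$\mu=\cot\phi_\ell$ on $\mathcal I$. The function $|\mu|$ has strict local minima at the
folds and at the zeros of $\mu$, and is locally strictly monotone elsewhere. So it has no
local maximum, and $\mathcal I$ contains at most one fold or zero altogether. If
$\mathcal I$ is unbounded it contains none, because $\mu\to0$ at infinity.

If $\mathcal I$ contains a fold, then $\mu$ has no zero, so $\phi_\ell$ has the same
value at both ends of $\mathcal I$. Shift $\ell$ by a multiple of $k$ to make this value
zero. We see that the fold is one of the $N_k^++N_k^-$ folds found in the previous proof.

A real eigenvalue of $A'$ is a zero of some $\mu$, and $\mu$ changes sign there. Then
$\phi_\ell$ has different values at the two ends of $\mathcal I$. So two of the functions
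$\theta_j$, with indices differing by $k$, have zeros, and $R>k$.
\end{proof}

\section{Rank one perturbations}\label{s:one}

For $k=1$ and $x\notin\sigma(A)$ the curve $\chi=0$ is $\tau=1/Q(x)$, and a fold is
outward exactly when $QQ''>0$. We first obtain this inequality on the whole line.

\begin{theorem}\label{convex}
Let $r\ge1$, $\lambda_1<\dots<\lambda_r$ and $m(x)=\prod_j(x-\lambda_j)^{m_j}$ with
integers $m_j\ge1$. For arbitrary signs $\eps_1,\dots,\eps_r$ there is a real polynomial
$p$ with simple real zeros, coprime to $m$ and of lower degree, such that $q=p/m$ has the
sign $\eps_j$ immediately to the right of $\lambda_j$ for each $j$, and
$$
q(x)q''(x)>0\qquad\text{for all real $x$ with }p(x)m(x)\ne0.
$$
\end{theorem}

\begin{proof}
Mark the gap $(\lambda_j,\lambda_{j+1})$ if $\eps_j\neq(-1)^{m_{j+1}}\eps_{j+1}$. Choose
one point $\zeta_i$ in each marked gap and put $p=\eps_r\prod_i(x-\zeta_i)$. Then $q$ has
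the required signs and $\deg p<\deg m$. To fix the points, if there are any, consider on
the product of the marked gaps the function
$$
\Phi=\frac{\prod_{i<j}|\zeta_i-\zeta_j|}{\prod_i|m(\zeta_i)|}.
$$
Up to factors bounded away from $0$ and $\infty$, it is a product with one factor for
each $\lambda_j$. This factor is $(a+b)/(ab)^{m_j}$, $a^{-m_j}$ or $1$, according as two,
one or none of the gaps adjacent to $\lambda_j$ are marked. Here $a$ and $b$ are the
distances from $\lambda_j$ to the points in those gaps. Each factor is bounded away from
zero, and tends to infinity when one of its distances tends to zero. So $\Phi\to\infty$
at the boundary, and $\Phi$ has a minimum. At the minimum
$$
\sum_{j\neq i}\frac1{\zeta_i-\zeta_j}=\frac{m'(\zeta_i)}{m(\zeta_i)},
\qquad\text{that is,}\qquad q''(\zeta_i)=0\quad\text{for all }i.
$$
Therefore $1/q^2$ has no residues, and it has a real rational primitive $F$ of degree at
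least three. The finite poles of $F$ are simple, so its critical points lie in
$\{\lambda_1,\dots,\lambda_r,\infty\}$. Its critical values thus lie in
$\Real\cup\{\infty\}$.

Let $x_0$ be real with $p(x_0)m(x_0)\neq0$, and let $G$ be the local inverse of $F$
sending $w_0=F(x_0)$ to $x_0$. The upper half plane contains no critical value, so $G$
continues analytically to it. The continuation omits $\Real\cup\{\infty\}$ since $F$ is
real, and $G'(w_0)>0$. Hence it maps the upper half plane into itself, and
$$
G(w)=aw+b+\int\Big(\frac1{t-w}-\frac t{1+t^2}\Big)\,d\varrho(t)
$$
with $a\ge0$, $b\in\Real$ and a nonnegative measure $\varrho$ vanishing near $w_0$. We
now use a classical inequality for such functions, cf.\ \cite{Don}. With
$I_j=\int(t-w_0)^{-j}d\varrho(t)$, the Cauchy--Schwarz inequality gives
$$
\big(2G'G'''-3G''^2\big)(w_0)=12\,(aI_4+I_2I_4-I_3^2)\ge0 .
$$
Equality would make $G$ a M\"obius transformation, which it is not. So the Schwarzian
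derivative of $G$ is positive at $w_0$, and that of its inverse $F$ is negative at $x_0$.
The latter equals $(F''/F')'-\frac12(F''/F')^2=-2q''/q$.
\end{proof}

\begin{corollary}\label{vector}
Let $A$ have at least one real eigenvalue, and let each real eigenvalue have only one
Jordan block. Then there is a tame vector $u$ with only outward folds. The real
eigenvalues of its limit are simple.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{convex} to the real eigenvalues of $A$, with their block sizes and
signs. Let $s\ge1$ be the order of the zero of $q$ at infinity. Choose the integer
$a\ge0$ with $s-2a\in\{1,2\}$, and put $q_\eta=(1+\eta^2x^2)^aq$. There is an $X$,
independent of $\eta$, such that
$$
xq_\eta'/q_\eta\le xq'/q+2a<0\qquad\text{for }|x|\ge X.
$$
On $[-X,X]$ the function $q'/q$ has a positive derivative at each of its zeros, and
$q'_\eta/q_\eta-q'/q\to0$ in $C^1$ as $\eta\to0$. So for small $\eta>0$ the function
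$q_\eta$ has simple real zeros, and $q_\eta q_\eta''>0$ at its real critical points.

A real vector $(u_1,\dots,u_m)^\top$ in a block $(J_m(\lambda),\eps F_m)$ contributes to
$Q$ the principal part of
$$
\eps\,y^{-m}(u_m+u_{m-1}y+\dots+u_1y^{m-1})^2,\qquad y=x-\lambda.
$$
By taking the square root of a power series we obtain in this way, with $u_m\neq0$, every
real principal part of order $m$ with leading sign $\eps$. So there is a vector $u$,
supported in the blocks at real eigenvalues, with $Q=q_\eta$. It satisfies (T1). It
satisfies (T2) because $q_\eta$ vanishes at infinity to order at most two. Over a real
eigenvalue of $A$ only $\tau=0$ occurs, by Lemma~\ref{branches}(i). By \eqref{slope} the
neutral points thus correspond to the real critical points of $q_\eta$, and they are
outward folds. Finally, each nonzero space $E(x,\infty)$ is one dimensional and not
neutral, which gives the last claim.
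\end{proof}

\section{Perturbations of higher rank}\label{s:higher}

We add one small column at a time. The new column takes effect only after the old ones
have moved the eigenvalues close to those of the limit. To cover derogatory matrices, we
allow new Jordan blocks to enter together with the new column.

\begin{proposition}\label{glue}
Let $(A,H)=(A_0,H_0)\oplus(A_1,H_1)$, where the second summand, of size $n_1$, may be
absent. Let $U$ have $k$ columns and be tame for $A_0$, with limit $A_0'$ on $\cM_0$.
Assume that each eigenvalue of $A_1$ is a real eigenvalue of $A_0$ of geometric
multiplicity $k$. Let $u\in\cM=\cM_0\oplus\Comp^{n_1}$ be tame for $A'=A_0'\oplus A_1$.
Then for small $\delta>0$
\begin{itemize}
\item[(i)] $U_\delta=\begin{bmatrix}U&\delta u\end{bmatrix}$ is tame for $A$, and regular
if $U$ and $u$ are regular;
\item[(ii)] the limit of $(A,U_\delta)$ is the limit of $(A',u)$;
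\item[(iii)] the folds of $U_\delta$ correspond bijectively to the folds of $U$ together
with those of $u$, and outward folds correspond to outward folds.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\cM\cap\ran U=\{0\}$, the rank of $U_\delta$ is $k+1$. We have $U^*Hu=0$ and
$[Au,Ue]=0$ for $e\in K$. This gives (T2), statement (ii), and the invertibility of
$U_\delta^*HU_\delta$ in the regular case. An eigenvector of $A$ with real eigenvalue
which is annihilated by $U^*H$ lies in the second summand, so it is not $H$-orthogonal to
$u$. This is (T1). It remains to locate the neutral points of $U_\delta$. Let $Q_\delta$,
$Q$ and $q$ be the rational functions belonging to $(A,U_\delta)$, $(A_0,U)$ and $(A',u)$.

\emph{Step 1. Let $x_0\in\sigma(A_1)\cup\{\infty\}$. For all small $\delta$ there is no
neutral point with $x$ in a fixed neighbourhood of $x_0$.}

If $x_0$ is finite, then for each of the three pairs the dimension of $E(x_0,0)$ is at
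least the number of columns. By Lemma~\ref{branches}(i) only $\tau=0$ occurs over $x_0$.
In particular there is no neutral point with $x=x_0$, we have $x_0\notin\sigma(A_0')$,
and $q$ and all eigenvalues of $Q$ tend to infinity at $x_0$. At $x_0=\infty$ they tend
to zero, and by \eqref{limit} none of them vanishes identically.

By \eqref{limit} we may define $h(x)$ by $Uh(x)=(A-A')(xI-A')^{-1}u$. Since $A=A'$ on the
second summand, $h$ has poles only in $\sigma(A_0')$. So it is analytic at $x_0$, also
for $x_0=\infty$. From $(xI-A)^{-1}u=(xI-A')^{-1}u+(xI-A)^{-1}Uh(x)$ we get
$$
Q_\delta=\begin{bmatrix}I&0\\ \delta h^*&1\end{bmatrix}
\begin{bmatrix}Q&0\\0&\delta^2q\end{bmatrix}
\begin{bmatrix}I&\delta h\\0&1\end{bmatrix}.
$$
Let $y=x-x_0$, or $y=1/x$ if $x_0=\infty$, and let a dot denote $d/dy$. By Rellich's
theorem $Q$ is diagonalized near $y=0$ by an analytic unitary matrix. Thus
$Q_\delta=T^*\Delta T$ with $\Delta$ diagonal, and $W=(TT^*)^{-1}$ satisfies
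$W=I+O(\delta)$ and $\dot W=O(\delta)$ uniformly near $y=0$. Moreover
$y\dot\Delta=\Lambda\Delta$, where $\Lambda(y)$ is real, diagonal, continuous and
independent of $\delta$. The diagonal entries of $\Lambda(0)$ are the orders at $y=0$ of
those of $\Delta$, so $\Lambda(0)$ is definite.

Let $Q_\delta e=\mu e$ with $e\neq0$ and $y\ne0$ small. Then $\mu\ne0$. We have
$Q_\delta-\mu I=T^*(\Delta-\mu W)T$, so $\zeta=Te$ satisfies $\Delta\zeta=\mu W\zeta$ and
$$
y\,e^*\dot Q_\delta e=\zeta^*(y\dot\Delta-\mu y\dot W)\zeta
=\mu\,\zeta^*(\Lambda W-y\dot W)\zeta .
$$
This is nonzero for small $y$ and $\delta$. By \eqref{slope} the point is not neutral.

\emph{Step 2. The remaining values of $x$.}

Let $\delta\to0$ along a sequence, and let $(x,\tau)$ be neutral points of $U_\delta$
with unit neutral vectors $z$. Put $t=\delta^2\tau$. By Step~1 we may assume that
$x\to x_0\in\Real\setminus\sigma(A_1)$, $z\to z_0$, $\tau\to\tau_0$ and $t\to t_0$, where
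$\tau_0,t_0\in\Real\cup\{\infty\}$. By Lemma~\ref{nearzero}, $\tau_0\ne0$. If $\tau_0$ is
finite, then $z_0$ lies in the first summand and $(x_0,\tau_0)$ is a fold of $U$.

Let $\tau_0=\infty$. We have
$$
(xI-A)z=Ue+\gamma u,\qquad U^*Hz=e/\tau,\qquad [z,u]=\gamma/t,
$$
where $e$ and $\gamma$ converge, say $\gamma\to\gamma_0$. So $z_0\in\cS$. Pair the limit
of the first equation with $UK$ and then with $\cM$. This gives $z_0\in\cM$ and
$(x_0I-A')z_0=\gamma_0u$, so $z_0$ belongs to the space $E(x_0,t_0)$ of the pair
$(A',u)$. Here $t_0\neq0$, for otherwise $z_0$ would be a neutral eigenvector of $A_0'$,
contrary to (T3) for $U$. Thus $(x_0,t_0)$ is a fold of $u$.

Finally, let $\chi_\delta$, $\chi_U$ and $\chi_u$ be the characteristic polynomials of
the three pairs. As $\delta\to0$ we have, coefficientwise,
$$
\chi_\delta(x,\tau)\to\chi_U(x,\tau)\det(xI-A_1),\qquad
\delta^{2k}\chi_\delta(x,t/\delta^2)\to C\,t^k\chi_u(x,t),\quad C\neq0.
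$$
For the second limit, write the form $L(x)-t\delta^{-2}P-tHuu^*H$ in a basis whose last
$n-k$ vectors span $\cS=\ker P$. Multiply the first $k$ rows by $\delta^2$, and use the
decomposition $\cS=UK\oplus\cM$. The factors $\det(xI-A_1)$ and $t^k$ do not vanish at
the folds of $U$ and of $u$, respectively. So each of these folds produces exactly one
fold of $U_\delta$, of the same type, and there are no other neutral points.
\end{proof}

The vectors of Corollary~\ref{vector} may satisfy $[u,u]=0$, so $U^*HU$ may be singular.
It would be wasteful to repair this after each column. For the signs
${+}{-}{-}{+}{+}{-}$ a regular first column has at least four folds, and its limit has
real eigenvalues of both signs. A small regular second column then adds at least two more
folds, whereas $c_2=4$. We therefore repair all columns at once. Singular directions of
opposite signs can then be removed in pairs without creating folds.

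\begin{proposition}\label{unfold}
Let $U$ be tame. Then there are an integer $d\geq0$ and a regular $\tilde U$ near $U$
with the following properties.
\begin{itemize}
\item[(i)] The folds of $\tilde U$ are the continuations of the folds of $U$ and $d$
further ones, which are either all maxima or all minima.
\item[(ii)] If the limit of $U$ has no real eigenvalue, then the limit of $\tilde U$ has
exactly $d$ real eigenvalues. They are simple and have a common sign.
\end{itemize}
\end{proposition}

\begin{proof}
Diagonalize the compression $C$ of $U^*HAU$ to $K$ in an orthonormal basis. By (T2) the
diagonal entries are nonzero. Pair positive with negative entries as long as possible.
The remaining entries $a_1,\dots,a_d$ have a common sign. Let $Z$ be the Hermitian matrix
which vanishes on $K^\perp$, equals
$\left[\begin{smallmatrix}0&b\\b&0\end{smallmatrix}\right]$ on each pair, and has the
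diagonal entries $a_i\gamma_i$ at the remaining places. Here $b$ is large, and
$\gamma_1,\dots,\gamma_d$ are distinct and close to $1$. Choose $Y$ with $U^*HY=Z/2$. We
show that $\tilde U=U+\eta Y$ works for small $\eta>0$. Bounded $x$ are covered by
Lemma~\ref{stable}, so we consider small $y=1/x$.

The function $Q$ of $\tilde U$ equals $y\,(U^*HU+\eta Z+yU^*HAU+O(\eta^2+y^2))$. A
unitary similarity, analytic in $(\eta,y)$, splits the matrix in parentheses into two
blocks. One is invertible at the origin and gives no neutral points, as in \eqref{tail}.
The other is
$$
\Theta=\Theta_0+O(\eta^2+y^2),\qquad\Theta_0=\eta Z|_K+yC .
$$
By \eqref{slope}, a neutral point corresponds to an eigenspace of $\Theta$ on which the
form $\partial_y(y\Theta)$ is not definite.

We first find these eigenspaces for $\Theta_0$, with $\eta\ge0$ and $(\eta,y)\ne(0,0)$. A
pair with diagonal entries $\kappa\pm\rho$, $|\kappa|<\rho$, has eigenvalues $\vartheta$
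with
$$
\vartheta=\kappa y\pm g,\qquad\partial_y(y\vartheta)=2\kappa y\pm(g+\rho^2y^2/g),
\qquad g=\sqrt{\rho^2y^2+b^2\eta^2}.
$$
Both expressions are nonzero and have the sign $\pm$. An unpaired entry gives
$$
\vartheta=a_i(y+\gamma_i\eta),\qquad\partial_y(y\vartheta)=a_i(2y+\gamma_i\eta).
$$
For $|y|>2\eta$ every $\partial_y(y\vartheta)$ has the sign of $\vartheta\neq0$, so all
eigenspaces are definite. For $|y|\le2\eta$ the paired eigenvalues exceed the unpaired
ones in modulus, since $b$ is large. Two unpaired eigenvalues can coincide only for
$y/\eta$ close to $-1$, and there both derivatives have the sign of $-a_i$. So the only
eigenspaces which are not definite belong to the simple eigenvalues
$a_i(y+\gamma_i\eta)$ at $y=-\gamma_i\eta/2$.

Now divide $\Theta$ and $\partial_y(y\Theta)$ by $\sqrt{\eta^2+y^2}$ and use compactness.
As $(\eta,y)\to0$, neutral points of $\tilde U$ can occur only on the continuations of
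these simple eigenvalues, with $\xi=y/\eta$ near $-\gamma_i/2$. The corresponding
eigenvalue of $Q$, divided by $\eta^2$, is analytic in $(\eta,\xi)$ and equals
$a_i\xi(\xi+\gamma_i)$ at $\eta=0$. So it has exactly one critical point there. This
point is nondegenerate, the critical value is nonzero, and the second derivative has the
sign of $a_i$. This proves (i) and the regularity of $\tilde U$.

In the situation of (ii), compactness gives $E(x,\infty)=\{0\}$ for $\tilde U$ and
bounded $x$. The matrix $\Theta_0$ is singular only at $y=-\gamma_i\eta$. There one
simple eigenvalue has a simple zero, and $\partial_y(y\vartheta)$ has the sign of $-a_i$.
By the same rescaling, $Q$ is singular at exactly $d$ large real points, with one
dimensional kernels. By \eqref{slope} the corresponding spaces $E(x,\infty)$ are definite
of a common sign, and \eqref{limit} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
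By Lemma~\ref{stable} and Proposition~\ref{generic} it suffices to find one regular $U$
with $c_k$ folds. In the construction the bound on geometric multiplicities is used only
for real eigenvalues.

\emph{The case $k\le R$.} Number the blocks at each real eigenvalue in any order. Let
$A^{(j)}$ be the direct sum of the nonreal part of $A$ and of all blocks with numbers at
most $j$, so that $A^{(k)}=A$. For $j=1,\dots,k$ we construct a matrix $U_j$ with $j$
columns which is tame for $A^{(j)}$, has only outward folds, and has a limit whose real
eigenvalues are simple.

Corollary~\ref{vector} provides $U_1$. Given $U_j$ with $j<k$, write
$A^{(j+1)}=A_0\oplus A_1$ with $A_0=A^{(j)}$, and let $A'=A_0'\oplus A_1$. Each
eigenvalue of $A_1$ has $j$ blocks in $A_0$, so by Lemma~\ref{branches}(i) it is not an
eigenvalue of $A_0'$. Hence each real eigenvalue of $A'$ has one block. There is at least
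one real eigenvalue. This is clear if $A_1$ is present. Otherwise $A_0=A$, and since
$j<R$, some function $\phi_\ell$ of $U_j$ takes the values $0$ and $\pi$, hence also
$\pi/2$. So Corollary~\ref{vector} applies to $A'$, and Proposition~\ref{glue} gives
$U_{j+1}$.

By Lemma~\ref{outward}, $U_k$ has $N_k^+$ maxima and $N_k^-$ minima.
Proposition~\ref{unfold} gives a regular $U$ with $\alpha=N_k^+$ or $\beta=N_k^-$. Since
$\alpha-\beta=\omega$, its number of folds is $2N_k^+-\omega$ or $2N_k^-+\omega$. By the
lower bound \eqref{max} this number is $N_k^++N_k^-+d_k=c_k$. In particular $d=d_k$ in
Proposition~\ref{unfold}.

\emph{The case $k>R$.} Let first $R\geq1$. Real eigenvalues have geometric multiplicity
at most $R$, so the previous construction applies with $R$ columns. The indices counted
by $R$ are consecutive, so $N_k^\pm=N_R^\pm$ and $d_k=d_R$. By Lemma~\ref{outward} and
Proposition~\ref{unfold} we obtain a regular matrix with $R$ columns and
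$N_k^++N_k^-+d_k$ folds, whose limit has exactly $d_k$ real eigenvalues, simple and of a
common sign. If $R=0$, all these numbers vanish, and we start with no columns and with
$A$ in place of the limit.

We add the remaining $k-R$ columns one by one using Proposition~\ref{glue}, with $A_1$
absent. The regular vector $u$ for the current limit $A'$ is chosen as follows.
\begin{itemize}
\item[(a)] If $A'$ has $s\ge1$ real eigenvalues $\lambda_j$, simple and of a common sign,
let $u$ be a sum of corresponding eigenvectors. Then $q=\pm\sum_jw_j/(x-\lambda_j)$ with
$w_j>0$. There is no fold, and the new limit has $s-1$ real eigenvalues, simple and of a
common sign.
\item[(b)] If $A'$ has no real eigenvalue, take an eigenvector $e$ with eigenvalue
$\lambda$, and $f$ in the root subspace of $\bar\lambda$ with $[e,f]=1$. For $u=e+f$ we
get $q=(x-\lambda)^{-1}+(x-\bar\lambda)^{-1}$. There are two folds, and the new limit has
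one real eigenvalue, which is simple.
\end{itemize}
The first $d_k$ of these steps add no fold. After that (b) and (a) alternate. Altogether
$2\lceil(k-R-d_k)_+/2\rceil$ folds are added, and the total is $c_k$.
\end{proof}

\section{Hamiltonian matrices}\label{s:ham}

We finish with the other structured class considered in \cite{RW21}. Let
$J\in\Real^{n\times n}$ be skew-symmetric and nonsingular. Let $A$ be real and
$J$-Hamiltonian, i.e., $JA$ is symmetric, and assume that $A$ has simple eigenvalues. In
particular $A$ is invertible. The eigenspaces $\ker(A^2-sI)$ are two dimensional and
mutually orthogonal for the form $f^\top JAg$. For real $s$ the determinant of this form
on the real eigenspace has the sign of $-s$. So the form is indefinite for $s>0$ and
definite for $s<0$.

Let $s_1<\dots<s_r<0$ be the negative eigenvalues of $A^2$, and let
$\eps_1,\dots,\eps_r$ be the signs of the corresponding definite forms. These are the
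Krein signatures of the purely imaginary eigenvalues of $A$. For $r\ge1$ let $V$ be the
number of sign changes in $\eps_1,\dots,\eps_r,\eps_1$. For $r=0$ put $V=0$ if $A$ has a
real eigenvalue, and $V=2$ otherwise.

\begin{theorem}
Let $A$ be a real $J$-Hamiltonian matrix with simple eigenvalues. For generic
$u\in\Real^n$ the matrix $A+\tau uu^\top J$ has a multiple eigenvalue for at least $V+1$
real values of $\tau$. Equality holds on a nonempty open set of vectors $u$.
\end{theorem}

\begin{proof}
Write $\det(\lambda I-A)=m(\lambda^2)$. The matrices $JA^{2j}$ are skew-symmetric, so
$$
\det(\lambda I-A-\tau uu^\top J)=m(\lambda^2)-\tau p(\lambda^2),\qquad
\frac{p(s)}{m(s)}=u^\top JA(sI-A^2)^{-1}u.
$$
The residue of $p/m$ at $s$ is the value of the form $JA$ on the component of $u$ in
$\ker(A^2-sI)$. Restrict attention to vectors for which all residues are nonzero. Then
$u\mapsto p$ is a submersion. Its image consists of all real $p$ of degree less than
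$n/2$, coprime to $m$, for which the residue at each $s_j$ has the sign $\eps_j$.

Fix also the signs of the residues at the positive zeros of $m$. The resulting open set
of polynomials $p$ is likewise the image, under a submersion, of the controllable vectors
for an $H$-selfadjoint matrix with characteristic polynomial $m$ and with the chosen
signs. Apply Theorem~\ref{main} to this matrix. For generic $p$ in this set the
polynomial $m-\tau p$ has a multiple root for at least $c_1$ real values of $\tau$, with
equality on a nonempty open subset. By Corollary~\ref{simple}(i), the least value of
$c_1$ over the free signs is $V$.

The polynomial $m(\lambda^2)-\tau p(\lambda^2)$ has a multiple root exactly when
$m-\tau p$ has a multiple root or vanishes at $0$. For generic $p$ the latter happens for
exactly one value, $\tau=m(0)/p(0)$, and the roots of $m-\tau p$ are then simple. This
adds one to the count.
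\end{proof}

\end{document}
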